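# Prediction Suffix Trees under Edit Distance: The Price of Insertions, Deletions and Substitutions

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction suffix tree (PST) looks up its context by exact matching, so one edit can corrupt as many contexts as the tree is deep. We ask how well an online predictor that sees only an adversarially edited sequence can compete with the best PST on the *clean* sequence. We show that the price of the edits is $1+\epsilon$ times their description length, at every depth. Context tree weighting achieves this without modification. For a tree with $S$ leaves, a variant needs only $S^{O(1/\epsilon)}$ symbols to pay off its overhead, and this exponent is optimal among polynomial-time predictors under the noisy XOR assumption. We then show that approximate matching removes this blow-up for repetitive sequences. It reaches the same price with an overhead nearly linear in the grammar size of the clean sequence, which is impossible for suffix trees. It also gives a constant number of mistakes per edit.

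## 1. Introduction

Prediction suffix trees are a standard model for text, music and biological sequences. They spend memory only on the contexts that need it, and they can be learned efficiently (Willems et al., 1995; Ron et al., 1996; Dekel et al., 2005).

The usual guarantees compare the learner with the best tree on the observed sequence. This can be a weak benchmark. Suppose a melody returns many times, each time with a few notes changed, added or dropped. A small tree predicts the melody perfectly, yet the same tree may predict the performance poorly. Kim & Walder (2018) addressed substitutions by matching suffixes within a small Hamming distance, and left more general edits as future work. Their bound also evaluates the comparator on the observed sequence. It therefore leaves two questions open. How much do edits have to cost, and when is approximate matching needed to attain that cost?

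In this paper, we answer both questions for binary sequences. The learner sees a sequence $x$ of length $n$, obtained by arbitrary edits from an unseen sequence $y$. Let $L_T(y)$ be the log loss on $y$ of a tree $T$ with $S$ leaves. Let $E(x|y)$ be the description length of the edits, which is at most $k\log(16n/k)$ for $k\le n/2$ edits. We prove bounds of the form

$$\mathrm{Loss}(x)\le L_T(y)+(1+\epsilon)E(x|y)+\text{overhead},\tag{1}$$

simultaneously for all $x$, $y$ and $T$.

- **Trees absorb edits.** Context tree weighting satisfies Eq. 1 with overhead $S^{O(1/\epsilon+\log^*S)}\log n$. A variant has overhead $S^{O(1)}n^{1-\epsilon/5}\log n$.
- **The exponent $1/\epsilon$ is necessary.** This holds unconditionally for trees. It holds for all polynomial-time predictors under the noisy XOR assumption.
- **Approximate matching avoids this exponent on repetitive sequences.** If $y$ has a grammar of size $g$, loss $(1+\epsilon)E(x|y)+\tilde O(g/\epsilon^2)$ is attainable in polynomial time for each fixed $\epsilon$. A quadratic-time algorithm makes $O(k)+\tilde O(g)$ mistakes.

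Section 2 fixes the model. Section 3 shows how a larger tree absorbs edits, and Section 4 gives the variant. Section 5 develops the approximate matching predictors, and Section 6 proves the lower bounds.

## 2. Background

Logarithms are to base 2, and $n\ge2$ is known. Every sequence is preceded by infinitely many zeros. We write $x(s,t]=x_{s+1}\cdots x_t$. A *factor* is a contiguous subword.

A PST $T$ is a set of $S\ge2$ words, its leaves, such that every history has exactly one leaf as a suffix. Each leaf carries a distribution for the next symbol. The proper suffixes of leaves are the internal nodes. The loss of a predictor is the sum of $-\log$ of the probabilities it gives to the successive symbols.

Context tree weighting (CTW) runs in polynomial time. On any $n$ or fewer symbols, each presented with a context, its loss exceeds that of every PST with $S'$ leaves and depth at most $n$ by $O(S'\log n)$ (Willems et al., 1995). Our contexts consist of at most $n$ symbols preceded by zeros, so the depth restriction loses nothing.

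A *script* turns $y$ into $x$ from left to right. The operations *copy*, *flip* and *delete* each consume one symbol of $y$. The operations *insert 0* and *insert 1* consume none. A *channel* $\pi$ is a distribution on these five operations with $\pi(\text{copy})\ge1/2$ and equal probabilities for the two insertions. An operation $e$ costs $-\log\pi(e)$, so each edit costs at least 1.

Let $E_\pi(x|y)$ be the least cost of a script from $y$ to $x$, and let $E(x|y)=\min_\pi E_\pi(x|y)$. If the edit distance $\mathrm{ed}(x,y)$ is $k\le n/2$, giving each edit probability $k/(4n)$ yields $E(x|y)\le k\log(16n/k)$. The coefficient of $E$ in Eq. 1 cannot be below 1, as random flips of $0^n$ show. With unlimited time, a Bayesian mixture over trees, channels, clean sequences and scripts attains $\epsilon=0$ with overhead $O(S\log n)$.

To *pass a word through the channel*, we draw operations independently from $\pi$ until the word is consumed. The *inverse channel* reads an observed word, in either direction, and also draws operations from $\pi$:

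- A copy or flip reads a symbol and writes it or its complement.
- An insertion reads a symbol and writes nothing.
- A deletion reads nothing and writes a fair bit.

Each deletion costs at least 1. Hence the inverse channel retraces a given script of cost $c$, including the deleted symbols, with probability at least $2^{-2c}$.

## 3. PST under Edit Noise

Fix $T$ and $\pi$. The Bayesian predictor for the edited sequence depends on the whole past. We obtain a tree by restarting it from time to time. A blind restart may cost about $\log S$ bits, which is too much where edits are scarce. We therefore design restarts that are paid for by the nearby operations.

Let $\mathcal W$ be the set of factors of internal nodes. Each is a prefix of an internal node, so $|\mathcal W|\le S^2$. The *state* of a clean history is its shortest suffix outside $\mathcal W$. No extension of the state to the right is an internal node. The state and the subsequent symbols therefore determine all later predictions of $T$. There are at most $2^b$ states, where $b=\log(2S^2)$.

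A *piece* is a single symbol, or the output of a script of cost at most $b$ applied to a word of $\mathcal W$. The set $\mathcal P$ of pieces is closed under taking factors. Such a script has length at most $\Lambda=S+\lceil b\rceil$, and at most $2^b$ scripts of each length cost at most $b$. Thus pieces have length at most $\Lambda$, and $|\mathcal P|=O(S^5)$. Define the nondecreasing maps

$$\varphi(s)=\min\{t>s:x(s,t]\notin\mathcal P\},\qquad \lambda(t)=\max\{s<t:x(s,t]\notin\mathcal P\}.$$

Their iterates satisfy

$$\varphi^j(s)\le t\iff s\le\lambda^j(t).\tag{2}$$

**The restarted predictor $Q_s$.** At time $s$, guess a state as follows. With probability $1/n$, guess uniformly. Otherwise run the inverse channel leftwards from $x_s$, building a word from right to left. If the word leaves $\mathcal W$, stop and guess that word. If the cost of the drawn operations exceeds $b$ first, stop and guess uniformly.

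Now generate a clean continuation from $T$, starting in the guessed state, and pass it through the channel. The predictor $Q_s$ uses the conditional probabilities of this output, and predicts $1/2$ after an impossible prefix. Before its last operation, the leftward run has read a piece. So $Q_s$ depends on the history up to $s$ only through the word $x(\lambda(s),s]$.

**Restart times.** A tree has no clock, so it must recognise restart times from its context. Lemma 3 below supplies *marks* for this purpose. They depend on an offset $\theta$, and consecutive marks $m<m'$ satisfy

$$\varphi(m)\le m'\le\varphi^2(m).\tag{3}$$

The following theorem shows that a larger tree absorbs the edits.

**Theorem 1** (trees absorb edits). *For every PST $T$ with $S$ leaves, channel $\pi$, length $n$ and $\epsilon\in(0,1]$, there is a PST $T'$ with $S^{O(1/\epsilon+\log^*S)}$ leaves such that, for all $x\in\{0,1\}^n$ and all $y$,*

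$$L_{T'}(x)\le L_T(y)+(1+\epsilon)E_\pi(x|y)+O(\epsilon^{-1}S\log n).$$

*Proof.* Let $R=\lceil3/\epsilon\rceil$. To predict $x_{t+1}$, average the predictions of $Q_s$ over all offsets $\theta$ and over the last $R$ marks $s\le t$. Then smooth each probability $q$ to $(1-1/n)q+1/(2n)$.

We first show that this predictor is a small tree. If $m$ is the last mark up to $t$, then $\varphi^2(m)>t$ by Eq. 3. Hence $m-1\ge\lambda^2(t)$ by Eq. 2. Repeating this from $m-1$ shows that the last $R$ marks exceed $\lambda^{2R}(t)$.

Let $r=O(\log^*S)$ be as in Lemma 3, and put $J=2R+2r+1$. Averaging over $\theta$ removes the dependence on $t$ itself, so the prediction is a function of the word $x(\lambda^J(t),t]$. Every history has exactly one such word as a suffix. Each is a concatenation of $J$ words consisting of a symbol followed by a piece. These words are therefore the leaves of a PST $T'$, and there are at most $(2|\mathcal P|)^J$ of them.

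We now bound the loss. Fix $\theta$, number the marks consecutively, and divide them into $R$ classes by their numbers modulo $R$. Each class defines a smoothed predictor that restarts at its own marks. The tree $T'$ averages these predictors over classes and offsets. By convexity, its loss is at most their average loss.

In each class, the first mark after time $\Lambda$ occurs by time $O(R\Lambda)$. The symbols before it cost $O(R\Lambda\log n)$. On the remaining symbols, smoothing adds at most 2, and Lemma 2 bounds the loss by

$$L_T(y)+E_\pi(x|y)+3\sum_s\ \sum_{\lambda(s)<u\le s}c_u+4.$$

Here $s$ ranges over the marks of the class in $(\Lambda,n)$, and $\sum_uc_u=E_\pi(x|y)$. By Eqs. 2 and 3, the intervals $(\lambda(s),s]$ of distinct marks are disjoint. The restart term thus averages to at most $3E_\pi(x|y)/R$ over the classes. □

The tree $T'$ is needed only in the analysis, since CTW competes with every tree.

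**Corollary 1.1.** *Simultaneously for all $x$, $y$, $T$ and $\epsilon\in(0,1]$, CTW satisfies*

$$\mathrm{Loss}(x)\le L_T(y)+(1+\epsilon)E(x|y)+S^{O(1/\epsilon+\log^*S)}\log n.$$

Two lemmas were used above. For the first, fix a script from $y$ to $x$ of cost $E_\pi(x|y)$. Let $c_u$ be the total cost of the operations after which exactly $u$ symbols have been output.

**Lemma 2** (cost of restarting). *Let $0\le s_1<\dots<s_j<s_{j+1}=n$. Using $Q_{s_i}$ on $x(s_i,s_{i+1}]$ for each $i$ gives total loss at most*

$$L_T(y)+E_\pi(x|y)+\sum_{i=1}^j\rho(s_i)+2,$$

*where $\rho(s)\le b+\log n$ always, and $\rho(s)\le3\sum_{\lambda(s)<u\le s}c_u$ whenever $\lambda(s)\ge0$.*

Appendix A contains the proof.

**Lemma 3** (local marks). *There are integers $M$ and $r=O(\log^*\Lambda)$ and a marking rule with the following properties. For every $x$ and $\theta\in\mathbb Z_M$, the marks are unbounded in both directions and satisfy Eq. 3. Whether $t$ is marked depends only on $(t+\theta)\bmod M$ and on $x(\lambda^{2r+1}(t),t]$.*

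Appendix B contains the proof.

## 4. Self-Bounded Restarts

The term $\log^*S$ is the cost of recognising restart times from the context alone. A learner that keeps its own parse of the sequence can avoid it. Algorithm 1 uses a dictionary that grows only where it is used often.

**Algorithm 1** CTW with self-bounded restarts.

1. Set $R=\lceil3/\epsilon\rceil$ and $m=\lceil5n^{R/(R+1)}\rceil$. Start with the dictionary $\{0,1\}$.
2. Parse $x$ online into dictionary words. When a word $w$ has been used $m$ times, replace it by $w0$ and $w1$.
3. Run $R$ predictors. Predictor $j$ restarts at time 0 and after each phrase whose number is $j$ modulo $R$.
4. Each predictor keeps one CTW instance for each value of the word seen since its last restart. The context given to that instance is the history up to the restart.
5. Output the average of the $R$ predictions.

**Theorem 4** (self-bounded restarts). *For $\epsilon\in(0,1]$, Algorithm 1 runs in time polynomial in $n$ and $1/\epsilon$. For all $x$, $y$ and $T$,*

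$$\mathrm{Loss}(x)\le L_T(y)+(1+\epsilon)E(x|y)+S^{O(1)}n^{1-\epsilon/5}\log n.$$

*Proof.* Take an optimal channel $\pi$. The dictionary trie has at most $K=3+2n/m$ nodes, so each predictor uses at most $\min\{K^R,n\}$ instances. If $n^{1/(R+1)}\ge5$, then $K\le n^{1/(R+1)}$. Otherwise $n\le m$. In both cases there are at most $m$ instances.

Within one instance, the prediction of $Q_s$ is a function of $x(\lambda(s),s]$. It is thus a PST with at most $2|\mathcal P|$ leaves. Each predictor therefore comes within $O(m|\mathcal P|\log n)$ of the bound in Lemma 2.

It remains to sum $\rho(s)$ over the ends of phrases. At most $m|\mathcal P|$ phrases are pieces. Each of these contributes at most $b+\log n$, as does the restart at 0. If a phrase $x(s',s]$ is not a piece, then $\lambda(s)\ge s'\ge0$. The intervals $(\lambda(s),s]$ of such phrases are disjoint, so they contribute at most $3E(x|y)$ in total. Averaging over the predictors divides this by $R$. Finally, $R+1\le5/\epsilon$. □

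The overhead per symbol is at most $\gamma$ once $n\ge(S/\epsilon\gamma)^{O(1/\epsilon)}$. The exponent involves neither the depth of the tree nor the rate of the edits.

## 5. Prediction with Approximate String Matching

We now turn to clean sequences made of repeated motifs. A *grammar of size $g$* for $y$ is an acyclic list of $g$ rules $A\to BC$, where $B$ and $C$ are rules or symbols, whose top rule expands to $y$. Motifs may be nested to any depth.

This setting includes accurate PSTs. Suppose a tree with $S$ leaves, guessing one symbol at each leaf, makes $M$ mistakes on $y$. A factor that is followed by both 0 and 1 is either an internal node or occurs just before a mistake. So $y$ has at most $1+S+\ell M$ distinct factors of length $\ell$. A word with at most $\delta\ell$ factors of each length $\ell$ has a grammar of size $O(\delta\log^2|y|)$ (Kociumaka et al., 2023). Hence we may take $g=O((S+M)\log^2|y|)$.

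Copying an earlier occurrence of a motif also copies its noise. In a nested grammar, the same noise may be copied many times and at many levels. Lemma 7 below chooses the sources so that this effect is small.

### 5.1. Log loss

**Theorem 5** (unseen repetitive sequences). *For each $\epsilon\in(0,1]$, there is a predictor running in time $n^{O(1/\epsilon)}$ such that, for every $x$ and every $y$ with a grammar of size $g$,*

$$\mathrm{Loss}(x)\le(1+\epsilon)E(x|y)+O\big(\epsilon^{-2}g\log(2g/\epsilon)\log n\big).$$

*Proof.* Let $R=\lceil6/\epsilon\rceil$, and first fix $\pi$. We predict with the conditional probabilities of a process that emits one phrase at a time. For each phrase it chooses $j$ uniformly from $\{0,\dots,R\}$.

- If $j=0$, it passes a fair bit through the channel and emits the result.
- If $j\ge1$, it chooses factors $X_0,\dots,X_{j-1}$ of its past output, possibly empty, with uniformly random endpoints. Consider the following experiment. Run the inverse channel rightwards on $X_0$ until it tries to read past the end. Pass the resulting word through the channel $j$ times independently. The process emits a sample of the last output, conditioned on the earlier outputs being $X_1,\dots,X_{j-1}$.

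If the condition is impossible or the sample is empty, the process emits 0.

To bound the loss, take an optimal script. Append one copied symbol to both $y$ and $x$. This raises the cost and the grammar size by at most 1, and cannot raise the probability that the output begins with $x$. Attach each insertion to the next clean symbol, and weight each clean symbol by the cost of its operations. Every occurrence of a factor in $y$ now has an *image* in $x$. Apply Lemma 7.

Consider a group whose seed has image $X_0$ and weight $a_0$. Let its phrases have images $X_1,\dots,X_j$ and weights $a_1,\dots,a_j$. To emit $X_i$, choose the factors $X_0,\dots,X_{i-1}$. The conditional probabilities telescope, and their product is

$$\Pr(X_1,\dots,X_j\mid X_0)\ge2^{-2a_0-1}\,2^{-a_1-\dots-a_j}.$$

The first factor bounds the probability that the inverse channel recovers the clean word and then stops. Phrases with empty images are skipped, which only increases the product. Single symbols use the option $j=0$. The choices cost $O(R\log n)$ bits per phrase. The seeds carry at most a $3/R$ fraction of the total weight, so

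$$\mathrm{Loss}(x)\le(1+6/R)E_\pi(x|y)+O\big(gR^2\log(gR)\log n\big).$$

The experiment can be run one clean symbol at a time, with one position stored for each of the $j+1$ words. The probability that its outputs equal given words, or that the last one begins with a given word, is then an absorption probability in a Markov chain with $n^{O(R)}$ states. We compute these by linear algebra. Dynamic programming over the last phrase boundary gives the probability of each prefix of $x$.

Finally, we remove knowledge of $\pi$. If $E(x|y)>n$, the uniform predictor suffices. Otherwise an optimal script has at most $n$ edits, each of probability at least $2^{-n}$. Round each edit probability down to $0$ or to $(1-1/n)^i$ with $i\le n^2$. This adds at most 2 to the cost. A uniform mixture over these polynomially many channels and the uniform predictor adds $O(\log n)$. □

### 5.2. Mistakes

In log loss, a rare edit costs about $\log(n/k)$ bits because its position is unknown. For mistakes this logarithm can be avoided, since an alignment needs to act only where the two words disagree. Algorithm 2 weights each earlier position by how well the text before it aligns with the current suffix.

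**Algorithm 2** Approximate matching under edit distance.

Start with $w(0)=1$. In round $t=1,\dots,n$:

1. Predict the majority of $x_0,\dots,x_{t-1}$ under the weights $w$. Receive $x_t$.
2. Set $w'(0),\dots,w'(t)$ to zero.
3. For each $i<t$ with $x_i=x_t$, add $w(i)$ to $w'(i+1)$.
4. For each $i<t$ with $x_i\ne x_t$, add $2^{-j-2}w(i)$ to $w'(i+j)$ for $0\le j\le t-i$.
5. Set $w(i)=w'(i)+n^{-2}\sum_{i'}w'(i')$ for $0\le i\le t$.

Step 4 is a geometric running sum, so the algorithm uses $O(n^2)$ arithmetic operations in total.

**Theorem 6** (constant cost per edit). *For every $x$ and every $y$ with a grammar of size $g$, Algorithm 2 makes at most*

$$39\,\mathrm{ed}(x,y)+O(g\log(2g)\log n)$$

*mistakes.*

*Proof.* Steps 3 and 4 never increase the total weight, and on a mistake they multiply it by at most $3/4$. Step 5 multiplies it by at most $1+2/n$. After $M$ mistakes the total is at most $e^2(3/4)^M$.

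Suppose a word $X$ is about to be read and a pointer starts at an earlier, completed word $U$. We claim that some sequence of pointer moves retains a fraction $2^{-4\,\mathrm{ed}(U,X)}$ of its weight. We use induction on $|X|$.

- If the first symbols agree, removing them preserves the edit distance, and the move is free.
- If they disagree, an optimal alignment either inserts $X_1$ or aligns it with some $U_j$. Move by $j$, with $j=0$ for an insertion. The remaining distance falls by at least $\max\{1,j-1\}$, and $j+2\le4\max\{1,j-1\}$.
- If $U$ is exhausted, each remaining symbol accounts for one edit. Taking $j=0$ on every mismatch retains at least $1/4$ per symbol.

For empty $U$, the pointer starts at position 0.

Let $k=\mathrm{ed}(x,y)$. Attach each edit of an optimal script to a clean symbol as before, with final insertions attached to the last symbol. Weight symbols by their numbers of edits, and apply Lemma 7 with $R=3$. It gives $N=O(g\log2g)$ phrases.

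For a phrase with image $X$, let $U$ be the image of its seed, or the empty word if the phrase is a single symbol. The seeds have total weight at most $k$, and each serves at most three phrases. The triangle inequality gives $\sum\mathrm{ed}(U,X)\le4k+N$. Step 5 lets the pointer jump between phrases at a factor $n^{-2}$. Therefore

$$e^2(3/4)^M\ge2^{-16k-4N}n^{-2N}.$$

The theorem follows because $16/\log(4/3)<39$. □

Every deterministic predictor makes $k$ mistakes on some word within distance $k$ of $0^n$. The dependence on $k$ is thus optimal up to the constant.

**Lemma 7** (light seeds). *Let $y$ have a grammar of size $g$ and nonnegative weights on its positions, and let $R\ge3$. Then $y$ can be cut into $O(gR\log(gR))$ phrases, each of which is a single symbol or belongs to a group. A group consists of at most $R$ equal phrases. It has a seed, which is an occurrence of the same word lying wholly to their left. The weights of all seeds sum to at most $3/R$ times the weight of $y$.*

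Appendix C contains the proof.

## 6. Lower Bounds

### 6.1. Exact matching

A single repeated motif already forces the exponent $1/\epsilon$ in Theorem 1.

**Proposition 8.** *Fix $\epsilon\in(0,1/4)$ and let $p\to\infty$. There is a sequence $y$ of period $p$ that a PST with $O(p\log p)$ leaves predicts perfectly after $O(\log p)$ symbols, and that has the following property. Let $x$ be its first $n\ge p^2$ symbols, each flipped independently with probability $1/2-\sqrt\epsilon$. Then $(1+\epsilon)\,\mathbb E[E(x|y_1\cdots y_n)]\le(1-\epsilon)n$, while every PST with at most $p^{1/(12\epsilon)}$ leaves has expected loss at least $(1-o(1))n$.*

*Proof.* The entropy of a flip is at most $1-2\epsilon$, which gives the first inequality.

Choose the motif uniformly, and write its symbols as $\pm1$. For distinct phases $i,j$ and $\ell<p/2$, the products $y_{i+t}y_{j+t}$ with $1\le t\le\ell$ are independent fair signs. Indeed, no nonempty subset of so short an interval is invariant under a nonzero cyclic shift. With high probability, all windows of length $\lceil3\log p\rceil$ are therefore distinct, which gives the small tree.

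Let $\ell=\lfloor\ln p/(8\epsilon)\rfloor$, and let $P$ be the law of a noisy window of length $\ell$ at a uniform phase. Then

$$2^\ell\sum_wP(w)^2=\frac1{p^2}\sum_{i,j}\prod_{t=1}^\ell(1+4\epsilon\,y_{i+t}y_{j+t}).$$

The expectation over the motif is at most $1+(1+4\epsilon)^\ell/p\le1+p^{-1/2}$. So with high probability $P$ is within $o(1)$ of uniform in total variation.

A tree with at most $p^{1/(12\epsilon)}=o(2^\ell)$ leaves has $o(2^\ell)$ internal nodes of length $\ell-1$. Outside an event of probability $o(1)$, its prediction thus depends only on the last $\ell-1$ symbols. Given these symbols, the next one has average entropy $1-o(1)$. □

On the same data, the overhead in Theorem 5 is $\tilde O(p/\epsilon^2)$. Approximate matching thus replaces $p^{\Omega(1/\epsilon)}$ by a quantity nearly linear in $p$.

### 6.2. All efficient predictors

For general trees, approximate matching cannot give such a saving. We use the following form of the noisy XOR assumption.

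**Assumption.** Fix $d\ge4$, and draw uniform functions $K_1,\dots,K_d:[N]\to\mathbb F_2$. A sample consists of uniform $a_1,\dots,a_d\in[N]$ and the label $\sum_iK_i(a_i)$, flipped with probability $1/10$. Polynomial-size circuits have advantage at most $N^{-\Omega(1)}$ in distinguishing $\lceil N^{d/4}\rceil$ such samples from samples with uniform labels.

Assumptions of this type go back to Alekhnovich (2003). Known polynomial-time attacks need about $N^{d/2}$ samples, in line with sum-of-squares lower bounds (Kothari et al., 2017).

**Theorem 9** (optimality of the exponent). *Under the assumption, there is an absolute constant $c>0$ with the following property. For every $\epsilon\in(0,1/100]$ and every polynomial-time predictor, there are arbitrarily large $S$, a PST $T$ with $S$ leaves, and sequences $x,y$ of length $n\ge S^{c/\epsilon}$ such that*

$$\mathrm{Loss}(x)>L_T(y)+(1+\epsilon)E(x|y)+\epsilon n/4.$$

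Appendix D contains the proof. In outline, the tree computes a parity and records its partial sums in the clean sequence. The edits hide those sums perfectly, yet almost every bit of their description adds entropy to $x$. Meeting Eq. 1 then requires predicting the parity.

## 7. Related Work

Kim & Walder (2018) is the starting point of this work. Earlier studies of noisy context trees assume random substitutions and aim to recover the source. Angluin & Csűrös (1997) obtain bounds with superpolynomial factors, and Collet et al. (2008) recover the tree when the noise is small enough. Our bounds concern prediction, hold for individual sequences, and allow insertions and deletions.

The closest result to Theorems 1 and 4 is that of Sharan et al. (2018). They show that a window of length $O(\log S/\gamma)$ predicts an $S$-state hidden Markov model with average excess loss $\gamma$. For random noise of entropy $h$ per symbol, reaching excess $\epsilon h$ by that bound takes $S^{O(1/(\epsilon h))}$ contexts. Lemma 2 removes the factor $1/h$ from the exponent by charging restarts to the script. Restarting and averaging over phases is a classical device, closely related to their argument. Theorem 9 follows their strategy of embedding a constraint satisfaction problem in a sequence, combined with the coset coding of Wyner (1975).

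The marks in Lemma 3 use local symmetry breaking in the tradition of Cole & Vishkin (1986). The dictionary in Algorithm 1 is a delayed form of LZ78, similar to the tree growth rule of Ziv & Merhav (2007). The effect of edits on dictionary compressors is studied by Lagarde & Perifel (2018) and Akagi et al. (2023).

For repetitive sequences, Kosoy (2026) gives an efficient predictor with $O(z\log n)$ mistakes, where $z$ is the number of LZ77 phrases of the observed sequence; see also Avnery (2026). Random noise at any constant rate forces $z=\Omega(n/\log n)$. The bound of Theorem 6 depends on the clean sequence instead, although Algorithm 2 uses more memory than Kosoy's predictor. Mixtures over approximate repeats were used for DNA compression by Allison et al. (1998). Algorithm 2 combines weighted majority (Littlestone & Warmuth, 1994), fixed share (Herbster & Warmuth, 1998) and greedy alignment (Ukkonen, 1985). The new ingredient in Section 5 is Lemma 7, which controls how often noise is copied.

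## 8. Conclusion

We have shown that a predictor can compete with the best PST on a sequence it never sees, paying $1+\epsilon$ times the description length of the edits. For general trees and fixed $\epsilon$, exact matching reaches this price after $S^{O(1/\epsilon)}$ symbols, and the exponent is optimal under the noisy XOR assumption. For repetitive sequences, approximate matching makes the overhead nearly linear. Two questions remain open: whether the $\log^*S$ term in Theorem 1 is necessary, and whether Theorem 5 holds with running time polynomial in both $n$ and $1/\epsilon$.

# Appendix

## A. Proof of Lemma 2

*Proof.* For each restart $s$, cut the script just after the operation that outputs $x_s$. For $s=0$, cut at the beginning. The *true state* is the state of the clean history consumed before the cut.

The predictor $Q_s$ generates the next block of $x$ if it guesses the true state, generates the true clean symbols, and draws the true operations up to the next cut. Over all blocks, the last two requirements cost at most $L_T(y)+E_\pi(x|y)$. It remains to bound the cost of the guesses.

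The uniform option gives the true state probability at least $2^{-b}/n$. This proves the first bound on $\rho$.

Suppose $\lambda(s)\ge0$. Follow the true script backwards from the cut, using the stopping rule of $Q_s$. The scan stops by the first operation of the script, since otherwise $x(0,s]$ would be a piece. Let $c$ be the cost of the scanned operations. The output between any scanned operation and the cut is a piece, so

$$c\le\sum_{\lambda(s)<u\le s}c_u.$$

The inverse channel retraces the scan with probability at least $2^{-2c}$. If the scan stopped by leaving $\mathcal W$, it has recovered the true state. Otherwise $c>b$, and the uniform guess is correct with probability at least $2^{-b}\ge2^{-c}$. The true state therefore has probability at least $(1-1/n)2^{-3c}$. There are at most $n$ restarts, and $(1-1/n)^n\ge1/4$ accounts for the additive 2. □

## B. Proof of Lemma 3

We use a theorem of Schneider & Wattenhofer (2010). Consider graphs on $M$ vertices, labelled by distinct $O(\log M)$-bit integers, in which independent sets inside balls of radius $j$ have size bounded by a fixed polynomial in $j$. On these graphs, a deterministic distributed algorithm computes a maximal independent set in $O(\log^*M)$ rounds. In particular, the decision at each vertex depends only on its labelled ball of some radius $r=O(\log^*M)$.

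*Proof.* Extend $x$ arbitrarily to the right. Join integers $s<t$ when $x(s,t]\in\mathcal P$. Since $\mathcal P$ is closed under factors, the endpoints of an edge span a clique. A ball of radius $j\ge1$ is thus covered by $2j$ cliques, and the same holds in the subgraph on any interval.

Edges have length at most $\Lambda$. Choose $M=O(\Lambda^2)$ with $M>2(r+2)\Lambda$, label $t$ by $(t+\theta)\bmod M$, and apply the decision rule at every integer. Each ball of radius $r+1$ lies in an interval of $M$ integers with distinct labels. The decisions at a vertex and its neighbours therefore agree with a run on that finite graph. So the selected vertices form a maximal independent set.

Let $s<s'$ be consecutive selected vertices. Independence gives $s'\ge\varphi(s)$. By maximality, $\varphi(s)$ is selected or has a selected neighbour to its right, so $s'\le\varphi^2(s)$. Mark $\varphi^r(s)$ for each selected $s$. Applying the nondecreasing map $\varphi^r$ to both inequalities gives Eq. 3.

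Finally, suppose $t=\varphi^r(s)$. By Eq. 2, $s>\lambda^r(t-1)\ge\lambda^{r+1}(t)$. The ball of radius $r$ around $s$ lies between $\lambda^r(s)\ge\lambda^{2r+1}(t)$ and $t$. Hence the label of $t$ and the word $x(\lambda^{2r+1}(t),t]$ determine all such $s$ and whether they are selected. □

## C. Proof of Lemma 7

*Proof.* We cut the parse tree of $y$ at random. Initially only the root is *active*. Process each rule after all rules that use it. Let $W=R\lceil\log(2gR)\rceil$.

To process a rule, list its active nodes from left to right. They span disjoint occurrences of one word. Draw $\kappa\in\{0,\dots,W\}$ with probability proportional to $2^{\kappa/R}$, and skip the first $\kappa$ nodes. Divide the rest into consecutive batches of $R+1$, the last possibly shorter. In each batch, the first node is the seed and the others become the phrases of its group. *Expand* the skipped nodes and the seeds by activating their children. Active leaves become single-symbol phrases. The phrases then partition $y$.

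Let $N$ be the number of nodes that are ever active. At most $N/(R+1)+g(W+1)$ of them are expanded, and each expansion activates two nodes. Since $R\ge3$,

$$N\le1+N/2+2g(W+1).$$

This gives $N=O(gR\log(gR))$.

Now condition on the choices for earlier rules, and consider the $i$-th active node of the current rule. It is a seed exactly when $\kappa<i$ and $\kappa\equiv i-1\pmod{R+1}$. At most one such value is below $R$, and its probability is at most $2\cdot2^{-W/R}\le1/(gR)$.

For each other such value $\kappa$, the values $\kappa-1,\dots,\kappa-R$ all make the node a phrase. Each is at least half as likely as $\kappa$, and different $\kappa$ give disjoint sets of values. Thus

$$\Pr(\text{seed})\le\frac2R\Pr(\text{phrase})+\frac1{gR}.$$

The inequality is trivial for inactive nodes, so it holds unconditionally for every internal node of the parse tree. A position of $y$ has at most $g$ ancestors, and at most one of them is a phrase. It therefore lies in at most $3/R$ seeds in expectation. Summing with the weights shows that some outcome has the required total. □

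## D. Proof of Theorem 9

*Proof.* Let $d=\lfloor1/(25\epsilon)\rfloor\ge4$, and let $h\approx0.469$ be the binary entropy of $1/10$. Let $m\to\infty$ and $N=2^{\lfloor m/2\rfloor}$. We use two codes.

- Since $1/2<1-h$, Shannon's theorem gives an injective code $C:[N]\to\mathbb F_2^m$ that is decodable with error $o(1)$ under independent flips of probability $1/10$.
- Linear codes attain the sphere-covering bound (Cohen, 1983). So there is a surjective linear map $H:\mathbb F_2^m\to\mathbb F_2^r$, with $r=(h-o(1))m$, such that each $v\in\mathbb F_2^r$ has a preimage $e(v)$ of weight at most $m/10$.

**The clean sequence.** Draw uniform functions $K_i:[N]\to\mathbb F_2^r$. Given these, the sequence has $B=\lceil N^{d/4}\rceil$ independent blocks. In each block, draw uniform $a_1,\dots,a_d$ and put $v_i=\sum_{j\le i}K_j(a_j)$. Draw $u_i$ uniformly subject to $Hu_i=v_i$. The block lists the words

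$$C(a_1),\ u_1,\ \dots,\ C(a_d),\ u_d,\ v_d.$$

For framing, place a 0 after each of their bits, and place $1^{j+1}0$ before the $j$-th word. For large $m$, the block length $\ell$ is at most $5dm$.

The last $7m$ symbols determine the position in the block and the two preceding words. They therefore determine the distribution of the next symbol. The all-zero context starts the first block. So a PST $T$ with $S=2^{7m}$ leaves generates $y$, with loss $d(\log N+m-r)$ per block. Also $n=B\ell\ge S^{c/\epsilon}$ for an absolute $c>0$.

**The edits.** Add $e(v)$ to each $u_i$, with a fresh uniform $v$. The result is uniform on $\mathbb F_2^m$, whatever $v_i$ is. Flip every other bit independently with probability $1/10$. Under the channel with flip probability $1/10$ and copy probability $9/10$, the expected script cost is at most $h\ell$ per block.

**The null distribution.** Let $P_0$ be the law obtained by replacing the noisy last word of each block with uniform bits. Its blocks are independent. By Fano's inequality, each noisy codeword has entropy $\log N+hm-o(m)$. The entropy of a block is thus

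$$H_0=h\ell+d\log N+(1-h)(dm+r)-o(m).$$

This exceeds $d(\log N+m-r)+h\ell$ by $h(1-h)m-o(m)\ge m/5$.

Suppose that, for all large $m$, the predictor has loss at most $L_T(y)+(1+\epsilon)E(x|y)+\epsilon n/4$ on every sequence so constructed. We have $\epsilon h\ell\le m/10$ and $\epsilon\ell/4\le m/20$. The script costs of the blocks are independent and of size $O(dm)$. By Hoeffding's inequality, with probability $1-o(1)$,

$$\mathrm{Loss}(x)\le B\big(H_0-m/20+o(m)\big).$$

Under $P_0$, any predictor has loss at least $-\log P_0(x)-m$, except with probability $2^{-m}$. Hoeffding's inequality then gives, with probability $1-o(1)$,

$$\mathrm{Loss}(x)\ge B\big(H_0-o(m)\big).$$

Thresholding the loss distinguishes the two distributions with advantage $1-o(1)$.

**The reduction.** An observed block can be generated from $a_1,\dots,a_d$ and the noisy label $v_d$ alone, because the edited words $u_i$ are independent and uniform. With $C$ hard-wired, we obtain a polynomial-size distinguisher for noisy XOR samples with $r$-bit labels. The $r$ coordinates have independent keys and independent noise. A hybrid argument over them gives advantage $(1-o(1))/r=\Omega(1/\log N)$ for one-bit labels, contradicting the assumption. □
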